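# Weakly-Convex-Concave Min-Max Optimization with a Fixed Number of Non-Convex Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic subgradient methods for non-smooth min-max problems on compact convex sets that are weakly convex in the min variable and concave in the max variable. The known complexity of finding a nearly $\epsilon$-stationary solution is $O(\epsilon^{-6})$. We lower the exponent whenever the non-convexity is confined to a known subspace of fixed dimension $r$. This covers every problem whose min variable has fixed dimension $r$. Up to an arbitrarily small loss, the new exponent is $4$ for $r\le 8$, $2+r/4$ for $8\le r\le 12$, and $6-24/(r+12)$ for $r\ge12$. The constants depend on $r$, but not otherwise on the dimension of either variable. For $r\le8$ and for $r\ge28$, we prove that no randomized algorithm has a smaller exponent when the dimension of the max variable is unrestricted, even with exact function values and subgradients.

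## 1 Introduction

This paper asks how many stochastic subgradients are needed to solve

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y),\tag{1}$$

where $\mathcal X$ and $\mathcal Y$ are compact and convex, and $f$ is weakly convex in $x$, concave in $y$, and possibly non-smooth. A typical example is distributionally robust learning with a non-convex loss. There $y$ has one coordinate per data point, so its dimension can be far larger than that of $x$.

Liu, Rafique, Lin and Yang [6, 9] showed that $O(\epsilon^{-6})$ stochastic subgradients suffice to find a nearly $\epsilon$-stationary point of $\max_y f(\cdot,y)$. Under strong concavity in $y$, the rate improves to $\tilde O(\epsilon^{-4})$ [13]. For merely concave problems the exponent has remained six, even under smoothness [15]. Wu, Gu and Yang [12] recently proved a matching lower bound for zero-respecting algorithms on smooth problems, using instances whose primal dimension grows with $1/\epsilon$.

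For smooth minimization with an exact oracle, it is known that fixing the dimension can help [11, 3, 5], and the benefit of randomization is studied in [16, 17]. Those works give every query the same cost. In (1), evaluating the objective to accuracy $h$ costs about $h^{-2}$ subgradients, so an algorithm must choose the accuracy of its evaluations as well as their locations. This raises the question of *what exponent replaces six when the number of non-convex directions is fixed*. Suppose these directions span a known subspace of dimension $r$, and let

$$\alpha(r)=\begin{cases}4,&1\le r\le8,\\ 2+r/4,&8\le r\le12,\\ 6-\dfrac{24}{r+12},&r\ge12.\end{cases}$$

- For every fixed $r$ and $\eta>0$, we find a nearly $\epsilon$-stationary solution with $O(\epsilon^{-\alpha(r)-\eta})$ stochastic subgradients. Taking $r$ to be the dimension of $x$, this improves Theorem 1 of [6] under its own assumptions in every fixed primal dimension, uniformly in the dual dimension.
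- For $r\le 8$ and $r\ge28$, every randomized algorithm needs $\Omega(\epsilon^{-\alpha(r)+\eta})$ oracle calls on instances of dual dimension $O(\epsilon^{-4})$.

We do not claim optimality for $9\le r\le27$, and we do not treat the weakly concave case of [6].

Our method builds on Aldous's random warm start [1], the trapping idea of [3, 5], and the practice of gridding only the non-convex directions [10]. Our lower bound uses a hidden valley as in [11, 3] and a clock coordinate as in [14]. Recursively nested random paths and folded strips appear in [17]. The hidden-sign function that we place in the dual variable comes from convex lower bounds [8, 2].

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B(x,R)$ for a closed ball, and $\partial$ for the Fréchet subdifferential. When taking subdifferentials, functions are extended by $+\infty$ outside their domains. A function is $\rho$-weakly convex if adding $\frac\rho2\|\cdot\|^2$ makes it convex. Let $\psi(x)=\max_{y\in\mathcal Y}f(x,y)$.

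**Assumption 1.**

1. *$\mathcal X\subset\mathbb R^d$ and $\mathcal Y$ are compact convex sets of diameter at most $D$.*
2. *$f(x,\cdot)$ is concave for every $x$.*
3. *For a known $P\in\mathbb R^{r\times d}$ with orthonormal rows, $f(\cdot,y)+\frac\rho2\|P\cdot\|^2$ is convex for every $y$.*
4. *At any $(x,y)$, an oracle using fresh randomness returns $(g_x,g_y)$ with $\mathbb Eg_x\in\partial_xf(x,y)$, $-\mathbb Eg_y\in\partial_y[-f(x,y)]$, and $\mathbb E\|g_x\|^2,\mathbb E\|g_y\|^2\le M^2$.*

The choice $P=I$ gives the concave setting of [6]. The assumption implies that $f$ is $M$-Lipschitz in each variable and that $\psi$ is $\rho$-weakly convex. Complexity always means the number of oracle calls.

With $\gamma=1/(2\rho)$, the Moreau envelope is

$$\psi_\gamma(x)=\min_{x'\in\mathcal X}\Big\{\psi(x')+\frac1{2\gamma}\|x'-x\|^2\Big\}.$$

As for any closed $\rho$-weakly convex function, the minimizer $x^+$ is unique, the envelope is $2\rho$-smooth, and $\nabla\psi_\gamma(x)=(x-x^+)/\gamma\in\partial\psi(x^+)$; see [4]. We call $x$ *nearly $\epsilon$-stationary* if $\|\nabla\psi_\gamma(x)\|\le\epsilon$.

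## 3 Stagewise Sampling and Trapping Method

To describe and analyze the method, we scale $f$ so that $\rho=1/2$. We also fix a feasible $(x_0,y_0)$ and normalize $f(x_0,y_0)=0$. The method works with the following function on $\mathbb R^r$:

$$\varphi(u)=\min_{x\in\mathcal X}G_u(x),\qquad G_u(x)=\psi(x)+\tfrac12\|Px-u\|^2.$$

This is the Moreau envelope of the $\frac12$-weakly convex function $\Psi(w)=\min\{\psi(x):x\in\mathcal X,\ Px=w\}$, so it is $1$-smooth. Evaluating it is a convex-concave problem, which Lemma 1 below solves.

Each stage uses cheap, coarse evaluations to find a small sublevel set and to explore one of its connected components. From the best point of that component, only a short accurate descent remains.

Fix levels $\epsilon^2\le H_0\le\dots\le H_J=MD+1$, and put $L=2J+1$. For $j\ge1$, a *$j$-cube* is a closed cube of the grid $a_j\mathbb Z^r$, where $a_j\le1$ is the largest power of two with $Lra_j^2\le H_{j-1}/8$.

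**Algorithm 1: Stagewise Sampling and Trapping**

1. Let $U_0$ be the union of the unit grid cubes that meet $B(Px_0,D+\sqrt{2MD}+1)$.
2. Compute $u=\mathrm{Drop}_J(\varphi,U_0,Px_0)$.
3. Output $\hat x$ with $G_u(\hat x)\le\varphi(u)+\epsilon^2$.

**Algorithm 2: $\mathrm{Drop}_j(g,U,u)$**, which returns a point marked *flat* or *low*.

If $j=0$, repeat the following $\lceil LH_0/\epsilon^2\rceil$ times. Compute $\hat\nabla$ within $\epsilon$ of $\nabla g(u)$. If $\|\hat\nabla\|\le3\epsilon$, return $u$ as flat, and otherwise replace $u$ by $u-\hat\nabla/L$. After the last repetition, return $u$ as low.

If $j\ge1$, set

$$h=H_{j-1}/8,\qquad R=H_j/\epsilon,\qquad \tilde g=g+H_j\|\cdot-u\|^2/R^2.$$

Let $\mathcal Q$ be the set of $j$-cubes in $U$ that meet $B(u,2R)$. Values of $\tilde g$ are estimated to accuracy $h/2$. The *score* $\mathrm{sc}(Q)$, computed once when first needed, is the smallest estimate at a vertex of $Q$, and $v_Q$ is that vertex. $\mathrm{Better}(w,w')$ equals $w'$ if its estimate is below that of $w$ by more than $h$, and equals $w$ otherwise.

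1. Score a cube of $\mathcal Q$ containing $u$, and $\lceil\sqrt{|\mathcal Q|}\log(1/\beta)\rceil$ independent uniform cubes of $\mathcal Q$. Let $c$ be the lowest score, attained by $Q_1$. Set $u_1=\mathrm{Better}(u,v_{Q_1})$.
2. Set $u_2=\mathrm{Drop}_{j-1}(\tilde g,U,u_1)$. If $u_2$ is flat or $\|u_2-u\|\ge R$, go to step 5 with $w=u_2$.
3. Let $S=\{Q\in\mathcal Q:\mathrm{sc}(Q)<c\}$, with two cubes adjacent if they intersect. By breadth-first search, find the component of $S$ containing $u_2$, and let $U'$ be its union. If one of its cubes $Q$ is not contained in $B(u,2R)$, return $v_Q$ as low.
4. Let $Q_3$ have the lowest score in the component. Set $u_3=\mathrm{Better}(u_2,v_{Q_3})$ and $w=\mathrm{Drop}_{j-1}(\tilde g,U',u_3)$.
5. Return $w$, as low if $\|w-u\|\ge R$ and as flat otherwise.

Here $\beta$ is a failure probability, chosen in Section 4.

**Theorem 1.** *Suppose Assumption 1 holds, and fix $\eta>0$. For $\epsilon\in(0,1/2)$ and suitable parameters, Algorithm 1 makes $O(\epsilon^{-\alpha(r)-\eta})$ oracle calls and ensures $\mathbb E\|\nabla\psi_\gamma(\hat x)\|^2\le\epsilon^2$. In particular,*

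$$\mathbb E\|\hat x-\hat x^+\|^2\le\gamma^2\epsilon^2,\qquad\mathbb E\,\mathrm{Dist}(0,\partial\psi(\hat x^+))^2\le\epsilon^2.$$

*For $r\ge12$, the factor $\epsilon^{-\eta}$ can be replaced by $\log^3(1/\epsilon)$. The hidden constants depend only on $r,\eta,\rho,M,D$.*

**Theorem 2.** *Fix $r\ge1$. Consider a randomized algorithm that, on every instance of Assumption 1 with $d=r$, $\rho=M=D=1$ and arbitrary dual dimension, finds a nearly $\epsilon$-stationary point with probability at least $2/3$ using at most $N$ calls. Then, as $\epsilon\to0$:*

*(a) $N=\Omega(\epsilon^{-4})$;*

*(b) if $r\ge28$, then $N=\Omega(\epsilon^{-6+24/(r+12)+\eta})$ for every $\eta>0$.*

*Both bounds hold even for oracles that return the exact value of $f$ and exact subgradients.*

## 4 Proof of Theorem 1

**Lemma 1.** *Let $u\in U_0$ and $0<h=O(1)$. With $O(h^{-2}\log^2(2/\beta))$ calls we can compute, with probability at least $1-\beta$, an estimate of $\varphi(u)$ within $h$ and a point $\hat x$ with $G_u(\hat x)\le\varphi(u)+h$. Any such point satisfies $\|u-P\hat x-\nabla\varphi(u)\|\le2\sqrt h$.*

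*Proof.* The function $F(x,y)=f(x,y)+\frac12\|Px-u\|^2$ is convex-concave, with saddle value $\varphi(u)$. On sets of bounded diameter and with bounded second moments, $T$ steps of projected stochastic subgradient descent-ascent give an average $(\bar x,\bar y)$ with expected duality gap $O(T^{-1/2})$ [7, Section 3]. So for $T=O(h^{-2})$, the gap is at most $h/2$ with probability at least $0.9$. In that event $|F(\bar x,\bar y)-\varphi(u)|\le h/2$ and $G_u(\bar x)\le\varphi(u)+h/2$.

For $\theta$ uniform in $[0,1]$, the variable

$$\langle g_x(x_0+\theta(\bar x-x_0),y_0),\bar x-x_0\rangle+\langle g_y(\bar x,y_0+\theta(\bar y-y_0)),\bar y-y_0\rangle$$

has second moment at most $4M^2D^2$. Its mean is $f(\bar x,\bar y)$, by integrating the Lipschitz function $f$ along two segments. Averaging $O(h^{-2})$ copies therefore gives $\varphi(u)$ within $h$ with probability at least $0.8$. A median of independent repetitions boosts this probability.

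The same procedure, with $\mathcal X$ replaced by $\{\bar x\}$, estimates $G_u(\bar x)$. To obtain $\hat x$, generate $O(\log(2/\beta))$ candidates $\bar x$, estimate their values within $h/4$, and keep the best.

Finally, $\Psi+\frac12\|\cdot-u\|^2$ is $\frac12$-strongly convex with minimizer $u-\nabla\varphi(u)$, and its value at $P\hat x$ is at most $\varphi(u)+h$. This gives the last claim. ∎

**Lemma 2.** *If $G_u(\hat x)\le\varphi(u)+\epsilon^2$, then $\|\nabla\psi_\gamma(\hat x)\|\le4\|\nabla\varphi(u)\|+10\epsilon$.*

*Proof.* Let $b=\|P\hat x-u\|$, so that $b\le\|\nabla\varphi(u)\|+2\epsilon$. Let $e=\|\hat x^+-\hat x\|=\|\nabla\psi_\gamma(\hat x)\|$. Strong convexity gives $\psi(\hat x^+)+\frac12e^2\le\psi(\hat x)-\frac14e^2$. On the other hand,

$$\psi(\hat x^+)+\tfrac12(b+e)^2\ge G_u(\hat x^+)\ge\psi(\hat x)+\tfrac12b^2-\epsilon^2.$$

Hence $e^2/4\le be+\epsilon^2$, and so $e\le4b+2\epsilon$. ∎

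Call $(g,U,u)$ a *trap* if $U$ is compact, $u\in U$, and $g>g(u)$ on the boundary of $U$. Every function in the recursion is $\varphi$ plus at most $J$ known $2$-smooth quadratics. It is therefore $L$-smooth, and Lemma 1 estimates its values and gradients. The grids are nested, so the set passed to $\mathrm{Drop}_j$ for $j\ge1$ is a union of $j$-cubes.

**Lemma 3.** *Suppose all estimates are accurate and $(g,U,u)$ is a trap. Then $\mathrm{Drop}_j$ returns $w\in U$ with $g(w)\le g(u)$. If $w$ is flat, then $\|\nabla g(w)\|\le(2j+4)\epsilon$. If $w$ is low, then $g(w)\le g(u)-H_j$.*

*Proof.* Let $j=0$. If $\|\hat\nabla\|>3\epsilon$, smoothness gives

$$g(u-\theta\hat\nabla/L)\le g(u)-\theta\|\hat\nabla\|^2/(6L)\qquad(0\le\theta\le1).$$

Thus no step meets the boundary of $U$, and each step gains at least $\epsilon^2/L$.

Let $j\ge1$, and assume the claim for $j-1$. Writing a point of $Q$ as a convex combination of vertices and using smoothness gives

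$$\tilde g(v_Q)-h\le\mathrm{sc}(Q)\le\min_Q\tilde g+h.\tag{2}$$

Also, the value of $\tilde g$ at $\mathrm{Better}(w,w')$ is at most $\min\{\tilde g(w),\tilde g(w')+2h\}$. Therefore $c\le g(u)+h$ and $\tilde g(u_1)\le\min\{g(u),c+3h\}$. Since $\tilde g\ge g$, the input in step 2 is a trap.

If step 3 is reached, then $\tilde g(u_2)\le c-5h$ and $\|u_2-u\|<R$. By (2), $u_2$ lies in a cube of $S$.

Cubes have diameter at most $\sqrt h\le R/2$. So a vertex returned in step 3 is at distance at least $3R/2$ from $u$, and

$$g(v_Q)\le c+h-\tfrac94H_j\le g(u)-H_j.$$

If step 4 is reached, then

$$\tilde g(u_3)\le\min\big\{g(u),\ c-5h,\ \min_{U'}\tilde g+4h\big\}.$$

A boundary point of $U'$ lies either on the boundary of $U$, where $\tilde g>g(u)$, or in a cube of $\mathcal Q\setminus S$, where $\tilde g\ge c-h$. Hence $(\tilde g,U',u_3)$ is a trap. A further decrease of $H_{j-1}=8h$ within $U'$ is impossible, so the recursive call returns a flat point.

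In step 5 we have $\tilde g(w)\le g(u)$. If $\|w-u\|\ge R$, this gives $g(w)\le g(u)-H_j$. Otherwise $w$ is flat for $\tilde g$, and the added quadratic has gradient norm at most $2\epsilon$ at $w$. ∎

*Proof of Theorem 1.* On the boundary of $U_0$ we have $\varphi>\min\psi+MD\ge\varphi(Px_0)$, so the initial input is a trap. Since $\varphi\ge\min\psi$ and $H_J>MD$, the result cannot be low. If all estimates are accurate, Lemmas 2 and 3 give $\|\nabla\psi_\gamma(\hat x)\|\le(8J+26)\epsilon$.

To bound the cost of step 3, regard all scores of the call as drawn in advance. The sample in step 1 contains no cube of $S$. If $|S|>\sqrt{|\mathcal Q|}$, it has missed the $\lceil\sqrt{|\mathcal Q|}\rceil$ lowest-scoring cubes, which has probability at most $\beta$. Otherwise the search scores at most $3^r\sqrt{|\mathcal Q|}$ cubes.

Moreover, $|\mathcal Q|=O(\min\{H_j/\epsilon,1\}^rH_{j-1}^{-r/2})$. Each call makes at most two recursive calls, and $J$ will be constant. The total cost is therefore $O(\log^3(1/\beta))$ times

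$$H_0\epsilon^{-6}+\sum_{j=1}^J\min\{H_j/\epsilon,1\}^{r/2}H_{j-1}^{-r/4-2}.\tag{3}$$

For $r\ge12$, take $J=1$ and $H_0=\epsilon^{24/(r+12)}$. Both terms of (3) equal $\epsilon^{-6+24/(r+12)}$.

For $r<12$, take $J>r/\eta$ and $H_j=\epsilon^2K^j$, where $K=((MD+1)/\epsilon^2)^{1/J}$. On $H\ge\epsilon^2$, the function $\min\{H/\epsilon,1\}^{r/2}H^{-r/4-2}$ is largest at $H=\epsilon^2$ or at $H=\epsilon$. Hence (3) is

$$O\big(K^{r/2}\max\{\epsilon^{-4},\epsilon^{-2-r/4}\}\big)=O(\epsilon^{-\alpha(r)-r/J}).$$

Choose $\beta$ to be a sufficiently large power of $\epsilon$, so that the total failure probability is at most $\epsilon^2$. If a step is undefined or the budget is exceeded, output $x_0$. Since $\|\nabla\psi_\gamma\|\le D/\gamma$ on $\mathcal X$, we get $\mathbb E\|\nabla\psi_\gamma(\hat x)\|^2=O(\epsilon^2)$. Dividing $\epsilon$ by a constant completes the proof. ∎

## 5 Proof of Theorem 2

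### 5.1 Hiding a function behind the max variable

For a uniformly random *key* $\sigma\in\{\pm1\}^q$, let

$$Z(y)=\sqrt q\min_i\sigma_iy_i,\qquad y\in[-q^{-1/2},q^{-1/2}]^q.$$

If $-A\le V\le0$, the expression

$$2A(Z-1)+V\,Z_+^2\tag{4}$$

is concave and nondecreasing in $Z\in[-1,1]$. It is therefore concave and $2A\sqrt q$-Lipschitz in $y$, with maximum $V$. Where $Z\le0$, its value and its slope in $Z$ do not depend on $V$.

At a query $y$, reveal the signs $\sigma_i$ in order of decreasing $|y_i|$. Stop at the first one that differs from the sign of $y_i$, counting zero as positive. This index attains the minimum, so it determines $Z(y)\le0$ and a supergradient. If there is no mismatch, all $q$ signs have been revealed, and we say the key is *found*. Each new sign mismatches with probability $1/2$, so a query reveals at most two new signs in expectation.

*Proof of (a).* Take $\mathcal X=[-\epsilon,\epsilon]\times\{0\}^{r-1}$ and a uniformly random sign $\varsigma$. Let $f$ be (4) with $V=2\epsilon(\varsigma x_1-\epsilon)$, $A=4\epsilon^2$ and $q=\lfloor(16\epsilon^2)^{-2}\rfloor$. After shrinking $y$ by a factor of two, Assumption 1 holds with $\rho=M=D=1$.

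A nearly $\epsilon$-stationary point has $|x_1+\varsigma\epsilon|\le\epsilon/2$, so it identifies $\varsigma$. The answers are independent of $\varsigma$ until the key is found. The success probability is thus at most $1/2+2N/q$, which gives $N\ge q/12$. ∎

For (b), we build nested valleys along a random path. At each scale, the path repeatedly enters a wide, thin slab and leaves it at a random place and time. We then hide each scale behind its own keys.

### 5.2 The random path

Let $d=r\ge28$, $m=d-1$ and $\lambda=1+11/m$, so that $\lambda^2<2$. Fix an integer $k\ge1$. From now on, constants depend only on $d$ and $k$, and $s_0$ is a large real parameter. Put $s_j=s_0^{\lambda^j}$ and $R_j=s_j^{1+5/(m-1)}$. Writing $a\ll b$ for $a=o(b)$, we have for $j\ge1$

$$s_{j+1}^m=s_j^{m+11},\qquad R_j^{m-1}s_j=s_j^{m+5},\qquad s_j\ll R_j\ll s_{j+1}\ll s_{j-1}^2.\tag{5}$$

A level-$j$ *move* from $a$ to $a'$ in $\mathbb R^m$ with parameter $\ell$ is the path $a+\omega(t)(a'-a)$, where $\omega(0)=0$. The derivative $\omega'$ rises linearly from $0$ to $1/\ell$ on $[0,s_j]$, is constant on $[s_j,\ell]$, and falls linearly to $0$ on $[\ell,\ell+s_j]$. The middle part is called *cruising*.

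A level-$0$ *run* rests for time $T_0=s_0^2$. For $j\ge1$, a level-$j$ run from $o$ consists of $\lceil s_j^2/(6T_{j-1})\rceil$ *stages* of length $6T_{j-1}$. Its length $T_j$ lies in $[s_j^2,2s_j^2]$. Stage $i$ leads from its *center* $c_i$ to $c_{i+1}$, where $c_1=o$ and $c_{i+1}$ is uniform in

$$o+(-1)^i3s_{j+1}e_m+[-s_{j+1},s_{j+1}]^m.$$

Within a level-$j$ stage from $c$ to $c'$, write $T=T_{j-1}$ and let $\tau\in[0,6T]$ be the elapsed time. The path rests except for three events:

1. During $[T,2T]$ it performs a level-$(j-1)$ run from $c$.
2. At $\tau=2T$ it starts a *slide*. This is a level-$j$ move with parameter $R_j$, by a uniform vector of $[-R_j,R_j]^{m-1}\times\{0\}$. Call its endpoint $u$.
3. At a uniform time in $[3T,4T]$ it starts an *exit*. This is a level-$j$ move with parameter $s_{j+1}$ from $u$ to $c'$.

All random offsets and times are independent. By (5), each move lasts less than $T$. Let $p(t)$, $t\ge0$, perform a level-$k$ run from $0$ and then rest.

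By induction, a level-$j$ run stays within $\ell_\infty$-distance $5s_{j+1}$ of its origin. Consequently $|u_m-c_m|\le5s_j$ and $\|\dot p\|_\infty\le10$. While an exit is cruising, $|\dot p_m|\ge1$. Its acceleration and deceleration each cover $\ell_\infty$-distance at most $5s_j$.

Define the slab $A_j=[-2R_j,2R_j]^{m-1}\times[-12s_j,12s_j]$. In every level-$j$ stage,

$$B(p(t),2s_j)\subset c+A_j\quad\text{until the exit starts cruising.}\tag{6}$$

### 5.3 The valleys

We use coordinates $(t,z)\in[0,\infty)\times\mathbb R^m$. Let $w(a)=1-(1-a)_+^2$ for $a\ge0$, and note that $1-w\le w'$. During a level-$j$ stage, define the convex function

$$\kappa_j(t,z)=\max\{\mathrm{Dist}(z,c+A_j),\ \|z-c\|-(\tau-T/2),\ \tau-5T\}.$$

For $\tau\ge3T/4$, the second term is strictly below the first. Outside level-$j$ stages, and always for $j=0$, we interpret $w(\kappa_j/s_j)$ as $1$.

Level $j\ge1$ is *active* when $T/4<\tau<11T/2$ in one of its stages. Near any inactive time, $w(\kappa_j/s_j)=1$. If a level is active, then every higher level is active and has $\tau\in(T,2T)$.

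For $1\le j\le k$, choose a deterministic smooth function $\theta_j(t)$ that equals $t$ outside level-$j$ stages and is constant on each active interval. We require $|\theta_j-t|\le6T_{j-1}$ and $\theta_j',\theta_j''=O(1)$. Put $\theta_0=t$, $\theta_{k+1}=0$, and

$$h_j=50s_j^2+2(\theta_j-\theta_{j+1})\qquad(0\le j\le k).$$

Then $h_j$ is constant while level $j$ is active, and $\sum_jh_j'=2$. Also, $s_j^2\le h_j\le100s_j^2$ on $[0,T_k+s_k]$.

Let $\zeta(t)$ be a standard smooth cutoff that decreases from $1$ to $0$ on $[T_k,T_k+s_k]$. Define

$$V_j(t,z)=-\zeta(t)h_j(t)\Big[1-w\Big(\frac{\|z-p(t)\|}{s_j}\Big)\,w\Big(\frac{\kappa_j(t,z)}{s_j}\Big)\Big],\qquad E=[T_k,T_k+s_k]\times\{p(T_k)\}.$$

**Lemma 4.** *Each $V_j$ takes values in $[-100s_j^2,0]$, is $O(s_j)$-Lipschitz, and is $O(1)$-weakly convex. At the origin, and at each point outside $E$ with $t>0$, the function $t+\sum_jV_j$ has derivative at most $-1$ in some direction of norm $O(1)$.*

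*Proof.* Call a function *regular* if it is nonnegative, $O(1)$, $O(1/s_j)$-Lipschitz and $O(1/s_j^2)$-weakly convex. Products of regular functions are regular. The factor $w(\kappa_j/s_j)$ is regular. So is $\zeta h_j/s_j^2$, whose second derivative is $O(1/s_j^2)$ in absolute value.

For $\tau\in(3T/4,3T)$ in a level-$j$ stage, (6) shows that deleting the factor $w(\|z-p\|/s_j)$ does not change $V_j$. Outside the intervals $\tau\in[T,2T]$, only moves of level at least $j$ occur. There $\|\ddot p\|=O(1/s_j)$, so this factor is regular. The first claim follows, because these properties are local.

For $t>T_k+s_k$, use the direction $(-1,0)$. For $z=p(t)$ and $t<T_k$, the direction $(1,\dot p)$ gives derivative $1-\sum_jh_j'=-1$.

At the remaining points, let $\nu=(z-p)/\|z-p\|$. We give a direction with time component $-1$ along which no $V_i$ increases. The factor $\zeta$ can only help, so we omit it. Let $j$ be the lowest active level, or $k+1$ if there is none. We use two observations.

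- If $i<j$ and $\|z-p\|$ decreases at unit rate, then $V_i$ has derivative $h_i'(1-w)-h_iw'/s_i\le0$.
- If $i>j$, then locally $V_i$ is a nondecreasing function of the distance from $z$ to a fixed slab. By (6), that slab contains $B(p,2s_i)$.

*Case 1: $j=k+1$, or $\tau<3T/4$ at level $j$.* The path is at rest. Use $(-1,-\nu)$. The observations handle all $i\ne j$. If $j\le k$, then $p=c$, and neither $\|z-p\|$ nor any term of $\kappa_j$ increases.

*Case 2: $\tau\ge3T/4$ and $\|z-p\|\ge s_j$.* Use $(-1,0)$. Lower levels vanish nearby, and higher levels do not change. At level $j$, the first factor $w$ has derivative zero and $\kappa_j$ does not increase.

*Case 3: $\tau\ge3T/4$ and $\|z-p\|<s_j$.* Use $(-1,-\dot p-\nu)$. Then $\|z-p\|$ decreases at unit rate, and higher levels are locally constant. It remains to check $w(\kappa_j/s_j)$.

Before the exit cruises, this factor is locally $0$, by (6). When $|p_m-c_m|>15s_j$, it is locally $1$. In between, the exit is cruising and has covered distance $O(s_j)\ll R_j$. Let $\varsigma$ be the sign of $\dot p_m$. The distance to the slab is then locally $(\varsigma(z_m-c_m)-12s_j)_+$. It does not increase, because $\varsigma(-\dot p_m-\nu_m)\le0$. ∎

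### 5.4 Folding into a bounded domain

Let $b=6\sqrt m\,s_{k+1}$, so that every $V_j$ is supported in $\|z\|<b$. Put $\Lambda=3s_k^2$ and $n=C_0s_k^{1+12/d}$, for a large constant $C_0$. Then $b\ll n\ll s_k^2$. The primal domain is the cone

$$\mathcal K=\{(x_1,x')\in\mathbb R\times\mathbb R^m:\|x'\|\le x_1\le n\}.$$

We need a smooth unit-speed curve $\Gamma:[0,\Lambda]\to\mathbb R^d$ with these properties:

- $\Gamma(t)=(t,0)$ for $t\le n/2$, and the rest of $\Gamma$ lies in $[n/2,3n/4]\times B(0,n/4)$.
- $\|\Gamma''\|\le1/(6b)$, $\|\Gamma'''\|=O(b^{-2})$, and the normal disks of radius $3b$ are disjoint.
- $\Gamma_1'\ge1/v$, where $1\le v=O(s_k^2/n)$.

To construct it, take a cubic grid in $B(0,n/8)\subset\mathbb R^m$ with spacing $Cb$, for a large constant $C$, and with an even number $\Theta(n/b)$ of points per side. Round the corners of a Hamiltonian cycle of this grid. Traverse the resulting loop repeatedly, raising $x_1$ at a constant slope by $Cb$ per lap. Join the first lap to the initial segment from below by one smooth bend of size $\Theta(Cb)$.

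For large $C$, this gives the curvature and separation bounds. The slope is of order $(b/n)^m\asymp n/(C_0^ds_k^2)$. The length available below height $3n/4$ is therefore of order $C_0^ds_k^2$, which exceeds $\Lambda$ for large $C_0$.

Let $N_1,\dots,N_m$ be the parallel normal frame of $\Gamma$ that starts at the coordinate frame. For $\|z\|\le3b$, put $\Phi(t,z)=\Gamma(t)+\sum_iz_iN_i(t)$. This is an embedding, and it is the identity for $t\le n/2$. Its differential and the inverse differential are bounded, and its second derivatives are $O(1/b)$. Moreover, $\partial_t\Phi$ is $\Gamma'$ times a factor in $[1/2,3/2]$. We use $(t,z)$ as coordinates on this tube and extend each $V_j$ by zero outside it.

Let $W(x)=2vx_1$. On the tube, $\partial_tW\ge1$ and $0\le W-t=O(s_k^2)$. Take a smooth cutoff $\mu(t,z)$ at scale $b$, nonincreasing in $t$ and in $\|z\|$. It equals $1$ when $\|z\|\le b$ and $t\le\Lambda-2b$, and it equals $0$ when $\|z\|\ge2b$ or $t\ge\Lambda-b$. On $\mathcal K$, define

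$$\psi_0=W-\mu\,(W-t),\qquad\psi=\psi_0+\sum_jV_j.$$

The function $\psi_0$ is deterministic. Since $v,s_k=O(b)$, it is $O(b)$-Lipschitz and $O(1)$-smooth. The bounds on $V_j$ from Lemma 4 also hold in the coordinates $x$.

**Lemma 5.** *There is a constant $c_0>0$ such that $\mathrm{Dist}(0,\partial\psi(x))\ge c_0$ for all $x\in\mathcal K\setminus\Phi(E)$.*

*Proof.* It suffices to give a feasible direction of norm $O(1)$ with derivative at most $-1$.

Outside the support of $\mu$, we have $\psi=W$ and use $-x/\|x\|$. Where $\|z\|<b$ and $t<\Lambda-2b$, use Lemma 4. In the rest of the support, the $V_j$ vanish nearby and

$$\partial_t\psi_0=(1-\mu)\partial_tW+\mu-(\partial_t\mu)(W-t)\ge1,$$

so we may decrease $t$.

The tube meets the boundary of $\mathcal K$ only for $t\le3b$. At these times $p=0$ and no level is active, because $b\ll T_{k-1}$. Off the axis, use the feasible direction $(-1,-z/\|z\|)$. It is the direction of Case 1, and its radial part does not increase $\psi_0$. On the axis, the direction $(1,0)$ is feasible. ∎

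### 5.5 Reduction to a search problem

A level-$j$ *cell* is a cube $Q=s_j(a+[-1,1]^d)$ in tube coordinates, with $a\in\mathbb Z^d$, that meets $[0,T_k+s_k]\times B(0,b)$. Its *color* is $a\bmod3$, so distinct cells of the same level and color are disjoint. Take smooth functions $\chi_Q\ge0$ at scale $s_j$, supported inside the cells, that sum to $1$ on $[0,T_k+s_k]\times B(0,b)$ for each level.

Let $q_j=\lceil(n/s_j)^4\rceil$. The max variable has one block $[-q_j^{-1/2},q_j^{-1/2}]^{q_j}$ for each level $j$ and each color. Every cell has an independent key, which defines a function $Z_Q$ on the block of its level and color. Set

$$f(x,y)=\psi_0(x)+\sum_{j=0}^k\ \sum_{Q\text{ of level }j}\chi_Q(x)\big[200s_j^2(Z_Q(y)-1)+V_j(x)Z_Q(y)_+^2\big].$$

By (4), $f$ is concave and $O(n^2)$-Lipschitz in $y$. The cells containing a given $x$ use different blocks, so $\max_yf=\psi$. In $x$, the function $f$ is $O(1)$-weakly convex and $O(n)$-Lipschitz. The dual domain has diameter $O(1)$.

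Thus, for suitable constants $C_1$ and $C_2\ge c_0$, the function $f(2nx,C_1y)/(C_2n^2)$ satisfies Assumption 1 with $\rho=M=D=1$. Choose $s_0$ so that $\epsilon=c_0/(C_2n)$. By Lemma 5, a nearly $\epsilon$-stationary point gives a point within distance $1$ of $\Phi(E)$. Call this *success*.

The oracle returns the value, the least-norm subgradient in $x$, and the supergradient in $y$ determined by Section 5.1. When the key of a level-$j$ cell $Q$ is found, we *open* the cell: we disclose $V_j$ on $Q$, at a *price* of $s_j^{-4}$. Every answer is determined by the revealed signs and the opened cells.

A query involves $O(1)$ cells, so $N$ queries reveal $O(N)$ signs in expectation. Opening a level-$j$ cell requires $q_j\ge n^4s_j^{-4}$ signs. Hence

$$\mathbb E[\text{total price}]=O(N/n^4).\tag{7}$$

The keys and the algorithm's random seed are independent of $p$. Once they are fixed, the algorithm becomes a deterministic adaptive strategy for opening cells.

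**Lemma 6.** *For any such strategy, the probability of succeeding at total price at most $s_k^2s_0^{-7}$ is $O(s_0^{-6})$.*

*Proof.* Regard $[0,\infty)$ as the single stage of level $k+1$. The *charge* of a level-$j$ stage is the total price of the opened cells of level at most $j$ whose time range meets that stage. Each such cell meets at most two level-$j$ stages.

A level-1 stage $I_1$ lies in a unique chain of stages $I_1\subset\dots\subset I_{k+1}$. Call it *light* if

$$\mathrm{charge}(I_j)<s_{j-1}^2s_0^{-6}\qquad(1\le j\le k+1).\tag{8}$$

There are $\Theta(s_k^2/s_{j-1}^2)$ stages of level $j$, and each contains the same number of level-1 stages. If the total price is at most $s_k^2s_0^{-7}$, Markov's inequality shows that at least half of the level-1 stages are light. It therefore suffices to prove, for each fixed $I_1$, that

$$\Pr(\text{success and }I_1\text{ is light})=O(s_0^{-6}).\tag{9}$$

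Let $t_*$ be the time at which $\tau=T_0$ in $I_1$, and condition on $p$ up to $t_*$. The slides, exit times and destinations of $I_1,\dots,I_k$ retain their original distributions, as do all choices in later stages. Define the now deterministic functions

$$\bar V_i(t,z)=\begin{cases}V_i(t,z),&t\le t_*,\\-h_i(t)[1-w(\kappa_i(t,z)/s_i)],&t>t_*,\ i\ge1,\ t\in I_i,\\0,&\text{otherwise.}\end{cases}$$

Run the strategy against $\bar V$, and stop it just before an opening would violate (8). This produces a deterministic list of cells, and possibly an output. If the event in (9) occurs, then either this output succeeds, or $V_i\ne\bar V_i$ somewhere on a listed level-$i$ cell.

The output succeeds with probability $O(s_{k+1}^{-m})$, since $p(T_k)$ is uniform on a cube of side $2s_{k+1}$. By (8), no listed level-0 cell meets $I_1$. This leaves two kinds of discrepancy at a point $(t,z)$ with $t>t_*$.

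*First kind: $i\ge1$ and $t\in I_i$.* Here $\|z-p(t)\|<s_i$ and $\kappa_i>0$. By (6), the exit of $I_i$ has started cruising. Fix a point $(t_Q,z_Q)$ of the cell. If cruising has ended by time $t$, then $\|c'-z_Q\|=O(s_i)$. By (5), this has probability $O(s_i^{-11})$.

Otherwise, with $t_e$ the starting time of the exit,

$$\|(1-\omega)u+\omega c'-z_Q\|=O(s_i),\qquad\omega=(t_Q-t_e-s_i/2)/s_{i+1}.$$

Given $u_m$ and $c_m'$, the last coordinate confines $t_e$ to an interval of length $O(s_i)$. This has probability $O(s_i/s_{i-1}^2)$.

Given $t_e$ as well, the other $m-1$ coordinates of $u$ and of $c'$ are independent vectors, each of density $O(R_i^{-(m-1)})$. One of $|\omega|$ and $|1-\omega|$ is at least $1/2$. So these coordinates satisfy the bound with probability $O((s_i/R_i)^{m-1})=O(s_i^{-5})$.

The probability per cell is thus $O(s_i^{-4}s_{i-1}^{-2})$. By (8), at most $s_i^4s_{i-1}^2s_0^{-6}$ listed level-$i$ cells meet $I_i$. The total probability is $O(s_0^{-6})$.

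*Second kind: $t\in I_{j+1}$ is later than $I_j$, where $\max\{i,1\}\le j\le k$.* Here $V_i(t,z)\ne0$, so one of two things holds:

- $\|z-p(t)\|=O(s_j)$; or
- $i=j$, and $z$ is within $s_j$ of the slab of a later stage of the current level-$j$ run.

For each fixed time in this range, $p(t)=(1-\omega)(c+\delta)+\omega c'$, where $\omega\in[0,1]$ and $(\omega,\delta)$, $c$, $c'$ are independent. During the level-$j$ run, $c$ and $c'$ are consecutive future centers. After that run, $c$ is its endpoint and $c'$ is the destination of $I_{j+1}$, with $\omega=0$ if $j=k$. These points are uniform on cubes of side at least $2s_{j+1}$, so $p(t)$ has density $O(s_{j+1}^{-m})$.

Since $p$ is $O(1)$-Lipschitz and the cell has diameter $O(s_j)$, we may test the first alternative at one fixed point of the cell in this time range. It has probability $O((s_j/s_{j+1})^m)=O(s_j^{-11})$.

The second alternative involves at most two future centers. By (5), it has probability $O(R_j^{m-1}s_j/s_{j+1}^m)=O(s_j^{-6})$.

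By (8), at most $s_j^6s_0^{-6}$ listed cells of level at most $j$ meet $I_{j+1}$. The total probability is again $O(s_0^{-6})$, which proves (9). ∎

*Proof of (b).* Lemma 6, (7) and Markov's inequality give

$$\frac23\le O(s_0^{-6})+O\Big(\frac{Ns_0^7}{n^4s_k^2}\Big).$$

We have $s_k^2\asymp n^{2d/(d+12)}$, $s_0\le n^{\lambda^{-k}}$ and $n\asymp1/\epsilon$. Therefore

$$N=\Omega\big(\epsilon^{-6+24/(d+12)+7\lambda^{-k}}\big).$$

Choose $k$ with $7\lambda^{-k}\le\eta$. ∎

## 6 Conclusion

For weakly-convex-concave problems with a known non-convex subspace of fixed dimension $r$, the exponent six of [6] can always be lowered, uniformly in the dual dimension. When the dual dimension is unrestricted, the optimal exponent is $4$ for $r\le8$ and $6-24/(r+12)$ for $r\ge28$. Our constants grow with $r$, so the gain is asymptotic in $\epsilon$. The optimal exponent for $9\le r\le27$ is left open.
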